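\documentclass[a4paper,11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\norinf}[1]{\left\|#1\right\|_{\infty}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\ev}{ev}

\title{A Tight ETH Lower Bound for Two-Stage Stochastic IPs with Fixed Recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $2$-stage stochastic integer programs (IPs) with $s$ first-stage variables in which every scenario has the same diagonal block $B\in\ZZ^{r\times t}$ of rank $r<t$. Right-hand sides and variable bounds may depend on the scenario. Klein's algorithm for general $2$-stage stochastic IPs is exponential in the largest entry $\Delta$ of the constraint matrix, but the example behind his lower bound needs many different diagonal blocks. With one repeated block of fixed size, a running time polynomial in $\Delta$ and in the encoding length $\varphi$ is possible.

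We determine the degree of this polynomial up to an absolute constant factor, assuming the Exponential Time Hypothesis (ETH). For all fixed $r,s,t$ with $t$ above an absolute constant, the optimal running time is
\[
(\Delta^r+\varphi)^{\Theta\left(s\binom tr\right)}.
\]
Our main contribution is the lower bound. It holds already for feasibility, and for $s=1$ it holds even if the vertical blocks are identical too. The proof uses an arrangement of plane curves to let a constant fraction of all bases of $B$ exchange information through a single integer variable.

To complement this, we give matching upper bounds. In particular, for $s\le\binom tr$ the optimal exponent is attained by Klein's augmentation algorithm with a smaller search radius.
\end{abstract}

\section{Introduction}
An \emph{integer program} (IP) asks for the maximum of a linear function over the integer solutions of a system $\mathcal Ax=b$, $l\le x\le u$. The problem is NP-hard, but it becomes tractable when $\mathcal A$ is assembled from small blocks in a suitable pattern. The best-known example is the class of $n$-fold IPs, where a block diagonal matrix is extended by a few rows. For blocks of fixed size, these IPs can be solved in time polynomial in the input length and in the largest absolute value $\Delta$ of an entry of $\mathcal A$. The degree in $\Delta$ is at most cubic in the number of rows of the blocks and does not depend on their number of columns~\cite{EHK}.

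In this paper we ask for the corresponding degree when the block diagonal matrix is extended by a few columns.

\subsection{Two-Stage Stochastic IPs with Fixed Recourse}
In a $2$-stage stochastic IP, a decision $x$ is taken before it is known which of $n$ scenarios occurs. In scenario $i$ it is followed by a recourse decision $y^{(i)}$. The task is to maximize a linear function of all variables subject to
\begin{equation}\label{IP}
\begin{aligned}
A^{(i)}x+B^{(i)}y^{(i)}&=b^{(i)}, & l^{(i)}\le y^{(i)}&\le u^{(i)}, & y^{(i)}&\in\ZZ^t && (1\le i\le n),\\
&& l^{(0)}\le x&\le u^{(0)}, & x&\in\ZZ^s,
\end{aligned}
\end{equation}
where $A^{(i)}\in\ZZ^{r\times s}$ and $B^{(i)}\in\ZZ^{r\times t}$, and all bounds are finite. We write $\mathcal A$ for the constraint matrix and $\varphi$ for the binary encoding length of the instance. We call the triple $(r,s,t)$ of positive integers its \emph{format}.

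A standard assumption in stochastic programming is that the recourse matrix is not random. We say that~\eqref{IP} has \emph{fixed recourse} if $B^{(1)}=\dots=B^{(n)}=B$ for a matrix $B$ of rank $r$. It has \emph{identical blocks} if in addition $A^{(1)}=\dots=A^{(n)}$. In both cases the blocks are part of the input, and right-hand sides, bounds and costs may depend on the scenario. For a set $I$ of $r$ column indices, $B_I$ is the corresponding submatrix, and $I$ is a \emph{basis} if $B_I$ is nonsingular. The number of bases is at most
\[
k:=\binom tr .
\]

Throughout, the format is fixed. Constants hidden by $O$, $\Omega$ and $\Theta$ may depend on it, except when these symbols occur in an exponent, where the constants are absolute.

\subsection{The Augmentation Framework and Known Bounds}
A \emph{cycle} is an integer vector in the kernel of $\mathcal A$. A nonzero cycle is a \emph{Graver element} if it is not the sum of two nonzero sign-compatible cycles. Every feasible solution that is not optimal can be improved along a Graver element. If the first-stage part of all Graver elements is bounded by $G$, a good step can be found by trying $(2G+1)^s$ first-stage vectors and treating the scenarios separately.

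Hemmecke and Schultz~\cite{HS} proved for matrices with identical blocks that $G$ can be chosen independently of $n$. Klein~\cite{Klein} gave the first explicit bound. It holds for arbitrary blocks and leads to the running time
\[
(rs\Delta)^{O(rs^2(2r\Delta+1)^{rs^2})}\cdot\varphi^{O(1)} .
\]
After further work~\cite{CEPVW,CKLPP,ER}, Ligthart~\cite{Ligthart} brought the first factor down to $2^{O(s(\sqrt r\Delta)^r+s^2\log s)}$. All these bounds are at least exponential in $\Delta$.

For arbitrary blocks a polynomial dependence on $\Delta$ is not to be expected. Klein~\cite{Klein} constructed Graver elements of size $2^{\Omega(\Delta^r)}$, and Cslovjecsek et al.~\cite{CKLPP} showed that feasibility is strongly NP-hard for a constant format. Both constructions test a first-stage variable against an unbounded number of moduli, and they need an unbounded number of different diagonal blocks to do so. They do not apply to fixed recourse.

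Jansen, Klein and Lassota~\cite{JKL} proved under the Exponential Time Hypothesis (ETH) that the running time must be doubly exponential in the size of the blocks; see~\cite{HKKLL} for the multi-stage case. Their instances have constant entries, so the result does not restrict the degree in $\Delta$ for a fixed format. For identical blocks with $t=r+1$, Chen, Chen and Zhang~\cite{CCZ} gave an algorithm with running time $n^{O(t)}\varphi^{O(1)}$. We are not aware of a published lower bound on the exponent for fixed recourse that grows with the format.

\subsection{Our Results}
Our main result says that the exponent has to grow in proportion to the number of bases of the recourse matrix.

\begin{theorem}\label{thm:lower}
Assume the ETH. There are absolute constants $\delta>0$ and $t_0$ such that the following holds for every fixed format $(r,s,t)$ with $r<t$ and $t\ge t_0$.
\begin{enumerate}
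\item[(i)] Feasibility of IP~\eqref{IP} with fixed recourse cannot be decided in time $O\big((\Delta^r+\varphi)^{\delta sk}\big)$.
\item[(ii)] Feasibility of IP~\eqref{IP} with identical blocks cannot be decided in time $O\big((\Delta^r+\varphi)^{\delta k}\big)$.
\end{enumerate}
\end{theorem}

To see that this is the right answer, we adapt known techniques to fixed recourse.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds for every fixed format with $r<t$.
\begin{enumerate}
\item[(i)] IP~\eqref{IP} with fixed recourse can be solved in time $O\big((\Delta^r+\varphi)^{Csk}\big)$.
\item[(ii)] IP~\eqref{IP} with identical blocks can be solved in time $O\big((\Delta^r+\varphi)^{C(k+st)}\big)$.
\item[(iii)] The augmentation algorithm solves IP~\eqref{IP} with fixed recourse in time $O\big(\Delta^{rs(k+s-1)}\varphi^{C}\big)$.
\end{enumerate}
\end{theorem}

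Thus, up to an absolute factor in the exponent, Theorem~\ref{thm:lower}(i) is tight for every format that it covers, and Theorem~\ref{thm:lower}(ii) is tight whenever $st\le k$. Under the ETH we obtain three consequences.
\begin{itemize}
\item A running time $O(\Delta^e\varphi^c)$ for fixed recourse requires $e>r(\delta sk-c)$. For large $t>r$ and $s\le k$, the dependence of Klein's algorithm on $\Delta$ can therefore be improved to $\Delta^{\Theta(rsk)}$, and no algorithm does better.
\item With identical blocks and one first-stage variable, the optimal dependence is $\Delta^{\Theta(t)}$ for $r=1$ and $\Delta^{\Theta(\sqrt r\,4^r)}$ for $t=2r$, once $t$ is large. In contrast to $n$-fold IPs, the degree depends on the number of columns and can be exponential in the block size.
\item For $t=r+1$ we have $k=t$. So the running time of Chen, Chen and Zhang cannot be improved to $f(t)\,\varphi^{o(t)}$ for any function $f$, even if $s=1$.
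\end{itemize}

Every basis $I$ of $B$ lets us test the residue of a first-stage variable modulo a divisor of $\det B_I$. The difficulty is to make these tests interact. If the moduli are coprime, the residues can be chosen independently. One can test two residues at once by putting two recourse matrices into one block, but this doubles $r$ and $t$ and yields only about $\sqrt k$ independent moduli. Instead we let the tests interact through the \emph{bounds} on the first-stage variable. The following lemma makes this possible, and it is the core of the paper.

\begin{lemma}\label{lem:main}
Fix $r<t$ with $t\ge24$. There are an integer $\ell\ge k/400$ and families $\cS$ and $\cR$, each consisting of $\ell$ sets of $r$ column indices, with the following property. Let $w$ be a sufficiently large integer, $z=4^w$ and $L=z^{4r\ell^2}$. Call an array $\xi=(\xi_{IJ})_{I\in\cS,J\in\cR}$ of strings of $rw$ bits a \emph{table}. Then there are
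\begin{itemize}
\item a matrix $B\in\ZZ^{r\times t}$ with entries $O(z^{4\ell+1})$ and a vector $a\in\ZZ^r$ with entries $O(z^{4\ell})$, and
\item a map $\enc$ from tables to integers in $[-L,L]$ with $\enc(0)=0$,
\end{itemize}
such that the following holds.
\begin{enumerate}
\item[(a)] Every $I\in\cS\cup\cR$ is a basis, and some column of $B$ outside $I$ is congruent to $a$ modulo the lattice $B_I\ZZ^r$. The order $\mu_I$ of $a$ in $\ZZ^r/B_I\ZZ^r$ is $O(z^{4r\ell+1})$.
\item[(b)] For $I\in\cS$, the residue $\enc(\xi)\bmod\mu_I$ depends only on row $I$ of $\xi$. The least common multiple of the numbers $\mu_I$, $I\in\cS$, exceeds $2L$.
\item[(c)] For $J\in\cR$ and any two tables $\xi,\xi'$, column $J$ of both tables can be computed from $\big(\enc(\xi)+z^{2\ell}\enc(\xi')\big)\bmod\mu_J$.
\end{enumerate}
The matrix $B$, the vector $a$, the numbers $\mu_I$, the map $\enc$ and the decoding in (c) are computable in time polynomial in $w$.
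\end{lemma}

We call the members of $\cS$ \emph{senders} and the members of $\cR$ \emph{receivers}. The entry $\xi_{IJ}$ is a message from $I$ to $J$. A row of a table has $r\ell w$ bits, which is a constant fraction of the length of a modulus. For this reason we lose only a constant factor in the exponent.

The figure shows the geometry behind the lemma schematically. The entries of $B$ are values of polynomials in two variables $Z$ and $T$, so each minor of $B$ defines a plane curve. The integer $\enc(\xi)$ is a value of another polynomial $F$, and its residue modulo a minor corresponds to the restriction of $F$ to that curve. The message $\xi_{IJ}$ is stored in the values of $F$ at the $r$ points where the curves of $I$ and $J$ meet.

\begin{center}
\begin{tikzpicture}[scale=0.8]
\draw[->] (0,0)--(7.4,0) node[right]{$Z$};
\draw[->] (0,0)--(0,4.3) node[above]{$T$};
\foreach \y in {1,2,3}{\draw[dashed] (0.2,\y)--(6.8,\y) node[right]{$J_{\y}$};}
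\draw (0.9,0.5)--(1.5,3.5) node[above]{$I_1$};
\draw (2.5,0.5)--(3.7,3.5) node[above]{$I_2$};
\draw (6.1,0.5)--(4.9,3.5) node[above]{$I_3$};
\foreach \x/\y in {1/1,1.2/2,1.4/3,2.7/1,3.1/2,3.5/3,5.9/1,5.5/2,5.1/3}{\fill (\x,\y) circle (2.2pt);}
\node[below right] at (3.05,2) {$\xi_{I_2J_2}$};
\end{tikzpicture}
\end{center}

Several ingredients are borrowed. Hardness through forbidden residues goes back to Stockmeyer and Meyer~\cite{SM}, and scenarios that test residues appear in~\cite{Klein,JKL,CKLPP}. Splitting a formula into a constant number of parts whose consistency is checked arithmetically follows the lower bound of P\u{a}tra\c{s}cu and Williams for $d$-SUM~\cite{PW}. Comparing restrictions of a bivariate polynomial at their common points is familiar from verifiable secret sharing~\cite{BGW}. The new step is to realize such a comparison with the minors of a single integer matrix.

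\section{The Complexity of IPs with Fixed Recourse}\label{sec:lower}
We begin by deriving the lower bound from Lemma~\ref{lem:main}. By the sparsification lemma~\cite{IPZ}, the ETH implies that for some $\gamma>0$ no algorithm decides 3-SAT with $m$ clauses in time $O(2^{\gamma m})$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\delta=\gamma/14400$ and $t_0>\max\{24,14400/\gamma\}$. Fix the format and take $\ell,\cS,\cR$ from Lemma~\ref{lem:main}. Consider a 3-CNF formula with $m$ clauses, where $m$ is sufficiently large.

\medskip\noindent\textbf{Splitting the formula.}
Divide the clauses into $s\ell$ groups of size at most $\lceil m/(s\ell)\rceil$, indexed by the pairs $(h,I)$ with $1\le h\le s$ and $I\in\cS$. The \emph{type} of a Boolean variable is the set of groups in which it occurs. Distribute the variables of each type as evenly as possible among the $\ell$ receivers. Let $V_{hIJ}$ be the set of variables that occur in group $(h,I)$ and are assigned to $J$. There are at most $2^{s\ell}$ types, so
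\[
|V_{hIJ}|\le\frac3\ell\Big\lceil\frac m{s\ell}\Big\rceil+2^{s\ell}.
\]
Hence we can choose an integer $w=3m/(rs\ell^2)+O(1)$ such that $rw\ge|V_{hIJ}|$ for all $h,I,J$. We apply Lemma~\ref{lem:main} with this $w$.

Given tables $\xi^1,\dots,\xi^s$, we read the first $|V_{hIJ}|$ bits of $\xi^h_{IJ}$ as a truth assignment to $V_{hIJ}$. The formula is satisfiable if and only if there are tables with the following two properties.
\begin{enumerate}
\item[(R)] For all $h$ and $I$, the assignment given by row $I$ of $\xi^h$ satisfies group $(h,I)$.
\item[(C)] For all $J$, any two assignments $\xi^h_{IJ}$ and $\xi^{h'}_{I'J}$ agree on their common variables.
\end{enumerate}

\medskip\noindent\textbf{Forbidding a residue.}
The IP has recourse matrix $B$ and first-stage variables $x_1,\dots,x_s\in[-L,L]$. Let $I\in\cS\cup\cR$, let $0\le\beta<\mu_I$ be an integer, and let $\lambda\in\ZZ^s$ with $\norinf\lambda\le z^{2\ell}$. Let $\sigma\notin I$ be the index of the column given by (a). Consider the scenario
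\begin{equation}\label{eq:gadget}
(a\lambda^T)\,x+By=\beta a,\qquad 1\le y_\sigma\le\mu_I-1,\qquad y_j=0\ \text{ for } j\notin I\cup\{\sigma\}.
\end{equation}
For given $x$ and $y_\sigma$, the equation has an integer solution $y_I$ exactly if $(\lambda^Tx+y_\sigma-\beta)\,a\in B_I\ZZ^r$, that is, if $\mu_I$ divides $\lambda^Tx+y_\sigma-\beta$. So the scenario is feasible if and only if
\[
\lambda^Tx\not\equiv\beta\pmod{\mu_I}.
\]
By Cramer's rule $\norinf{y_I}$ is at most a fixed power of $z$. We can therefore give $y_I$ bounds with $O(\log z)$ bits that cut off no solution. Using at most $\mu_I$ such scenarios, we can restrict $\lambda^Tx\bmod\mu_I$ to any prescribed set.

\medskip\noindent\textbf{The instance.}
We impose two kinds of restrictions, where $x_0$ stands for the constant $0$.
\begin{itemize}
\item For every $h$ and every sender $I$, the residue $x_h\bmod\mu_I$ must be one that belongs, in the sense of (b), to a row satisfying group $(h,I)$.
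\item For every receiver $J$ and all $0\le h'<h\le s$, we run the decoder from (c), with its time bound, on every residue modulo $\mu_J$. We allow a residue for $x_h+z^{2\ell}x_{h'}$ if the decoder returns two columns that, read as column $J$ of $\xi^h$ and of $\xi^{h'}$, contain no violation of (C). For $h'=0$ the second column is ignored.
\end{itemize}

If there are tables with (R) and (C), then $x_h=\enc(\xi^h)$ satisfies all restrictions. Conversely, let $x$ be feasible. For every $h$ and $I$ choose a row that satisfies group $(h,I)$ and has the residue $x_h\bmod\mu_I$. These rows form tables $\xi^1,\dots,\xi^s$ with property (R). By (b), the difference $x_h-\enc(\xi^h)$ is divisible by $\mu_I$ for every sender $I$. Its absolute value is at most $2L$, which is less than the least common multiple of these moduli. Hence $x_h=\enc(\xi^h)$. The decoder therefore returns the true columns of the tables, and the second kind of restriction gives (C).

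\medskip\noindent\textbf{Size of the instance.}
Put $N=z^{6r\ell}=2^{12r\ell w}$, so that $N=O(2^{36m/(s\ell)})$. The entries of $B$ and of $a\lambda^T$ are $O(z^{6\ell})$. There are $O(z^{4r\ell+1})$ scenarios with $O(\log z)$ bits each. Hence $\Delta^r+\varphi=O(N)$. There are only $2^{r\ell w}$ possible rows, so the instance can be built in time $N$ times a polynomial in $m$. This is $O(2^{\gamma m})$, because $k\ge t$ and so $36/\ell\le14400/t<\gamma$.

An algorithm as in (i) would decide the instance in time
\[
O\big(N^{\delta sk}\big)=O\big(2^{36\delta mk/\ell}\big)=O\big(2^{14400\,\delta m}\big)=O(2^{\gamma m}),
\]
which contradicts the ETH. For $s=1$, every scenario~\eqref{eq:gadget} has $\lambda=1$, so all vertical blocks equal $a$. This proves (ii) for $s=1$. For larger $s$ we pad these instances with zero columns.
\end{proof}

\subsection{About the Minors of the Recourse Matrix}\label{sec:minors}
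To prepare the proof of Lemma~\ref{lem:main}, we choose the senders and receivers, and a polynomial matrix whose minors are in general position.

Number the columns $0,\dots,t-1$. Let $\rho=\min\{r,t-r\}$ and $\nu=\lceil t/(8\rho)\rceil$. Since $t\ge24$, we have $2\nu\le t/(4\rho)+2\le t/3$. Partition $\{1,\dots,t-1\}$ into sets $S,R,E$ with $|S|=|R|=\nu$. For $j\in\{0\}\cup S\cup R$ and a set $K\subseteq E$ of size $\rho-1$, define the $r$-element set
\[
[j,K]=\begin{cases}\{j\}\cup K&\text{if }t\ge2r,\\ \{0,\dots,t-1\}\setminus(\{j\}\cup K)&\text{if }t<2r.\end{cases}
\]
The senders are the sets $[j,K]$ with $j\in S$, and the receivers are those with $j\in R$. For a sender or receiver $I=[j,K]$ we put $I^*=[0,K]$. The set $I^*$ is neither a sender nor a receiver.

\begin{lemma}\label{lem:count}
The number $\ell$ of senders equals the number of receivers, and $\ell\ge k/400$.
\end{lemma}
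\begin{proof}
Both numbers are $\nu\binom{t-1-2\nu}{\rho-1}$, and $k=\frac t\rho\binom{t-1}{\rho-1}$. Hence
\[
\frac\ell k\ge\frac18\prod_{j=1}^{2\nu}\Big(1-\frac{\rho-1}{t-j}\Big).
\]
Here $(\rho-1)/(t-j)\le3\rho/(2t)\le3/4$, and $1-\theta\ge e^{-2\theta}$ for $0\le\theta\le3/4$. So the product is at least $\exp\big(-\frac{3\rho}t(\frac t{4\rho}+2)\big)\ge e^{-15/4}>1/50$.
\end{proof}

For an $r\times t$ matrix $X$ with columns $X_0,\dots,X_{t-1}$ and a variable $Z$, we obtain the matrix $X^Z$ by the following column operation.
\begin{itemize}
\item If $t\ge2r$, add $ZX_0$ to every column in $S$.
\item If $t<2r$, add $Z\sum_{j\in S}X_j$ to column $0$.
\end{itemize}
In the first case a sender contains exactly one column of $S$ and a receiver contains none. In the second case a sender misses exactly one column of $S$ and a receiver misses none. So in both cases there are signs $\varepsilon_I$, independent of $X$, such that
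\begin{equation}\label{eq:minors}
\det X^Z_I=\det X_I+\varepsilon_IZ\det X_{I^*}\quad(I\in\cS),\qquad \det X^Z_J=\det X_J\quad(J\in\cR).
\end{equation}
The columns in a set $[0,K]$ are not changed.

We will take $X=U+TV$, where $U$ and $V$ are integer matrices and $T$ is a second variable. For any set $I$ of $r$ columns let $p_I(T)=\det(U+TV)_I$. For a sender $I$ let
\[
q_I(T)=\varepsilon_I\,p_{I^*}(T),\qquad f_I(Z,T)=p_I(T)+Zq_I(T).
\]
Finally put $D=4\ell$. Coprimality of polynomials is always meant over $\QQ$.

\begin{lemma}\label{lem:generic}
There are $U,V\in\ZZ^{r\times t}$ with the following properties.
\begin{enumerate}
\item[(1)] The $k$ polynomials $p_I$ have degree $r$ and are pairwise coprime.
\item[(2)] For distinct senders $I,I'$ and every receiver $J$, the polynomial $p_Iq_{I'}-p_{I'}q_I$ is coprime to $p_J$.
\item[(3)] The univariate polynomials $f_I(Z,Z^D)$, $I\in\cS$, are pairwise coprime.
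\end{enumerate}
\end{lemma}
\begin{proof}
First let $X$ be a matrix of indeterminates. Put $P_I=\det X_I$ and, for senders, $Q_I=\varepsilon_IP_{I^*}$. The $P_I$ are irreducible and no two are proportional. For distinct senders $I,I'$ let $W=P_IQ_{I'}-P_{I'}Q_I$. Then $W\ne0$, because $P_I$ does not divide $P_{I'}Q_I$.

\medskip\noindent\textbf{Claim:} If $J=[j,K]$ is a receiver, then $P_J$ does not divide $W$.

\medskip\noindent\textbf{Proof of the claim:} If $t\ge2r$, then $P_J$ involves column $j$ and $W$ does not. Now let $t<2r$. Then $j$ lies in each of $I,I',I^*,I'^*$, but not in $J$. If $W=P_JG$, it follows that $G\neq0$ is homogeneous of degree two in column $j$. On the other hand, $W$ is homogeneous of degree two in every row and does not change when two rows are swapped. So $G$ is linear in every row and changes sign under a swap. Such a polynomial is a linear combination of the maximal minors of $X$ and has degree at most one in column $j$. This contradiction proves the claim.

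\medskip
Choose an integer matrix $V$ at which none of the polynomials $P_I$ and $W$ vanishes, and regard the entries of $U$ as indeterminates. If $G$ is one of these homogeneous polynomials, then $G(U+TV)$ has degree $\deg G$ in $T$, and its leading coefficient is the constant $G(V)$. The substitution $U\mapsto U+TV$ is an automorphism of $\QQ[U,T]$, so it preserves coprimality. For each pair in (1) and (2), the resultant with respect to $T$ is therefore a nonzero polynomial in $U$. Any integer matrix $U$ at which none of these resultants vanishes satisfies (1) and (2).

For (3), let $(\zeta,\tau)\in\mathbb C^2$ be a common zero of $f_I$ and $f_{I'}$, where $I\ne I'$. Then $\tau$ is a root of the nonzero polynomial $p_Iq_{I'}-p_{I'}q_I$. Moreover $q_I(\tau)\ne0$, since $p_I$ and $q_I$ are coprime, and so $\tau$ determines $\zeta$. Thus there are finitely many such points in total. Choose an integer $\kappa$ such that none of them satisfies $\tau=\zeta^D+\kappa$, and replace $U$ by $U+\kappa V$. This shifts the variable $T$ by $\kappa$, which preserves (1) and (2) and gives (3).
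\end{proof}

From now on $U$ and $V$ are fixed; they depend only on $r$ and $t$. For a receiver $J$ let $\Gamma_J=\QQ[T]/(p_J)$, a ring of dimension $r$ over $\QQ$. By (1), every $q_I$ is a unit in $\Gamma_J$. So for each sender $I$ we have a ring homomorphism
\[
\ev_{IJ}\colon\QQ[Z,T]\to\Gamma_J,\qquad T\mapsto T,\quad Z\mapsto-p_I/q_I .
\]
It evaluates a polynomial at the points where the curves $f_I=0$ and $p_J=0$ meet. By definition and by (2),
\begin{equation}\label{eq:ev}
\ev_{IJ}(f_I)=\ev_{IJ}(p_J)=0,\qquad \ev_{IJ}(f_{I'})\text{ is a unit for every sender }I'\ne I .
\end{equation}
The next lemma says that a sender can prescribe all of its evaluations independently with a polynomial of low degree.

\begin{lemma}\label{lem:interpolation}
Let $\mathcal P$ be the space of all $\alpha\in\QQ[Z,T]$ with $\deg_Z\alpha<\ell$ and $\deg_T\alpha<r$. For every sender $I$, the linear map $\ev_I=(\ev_{IJ})_{J\in\cR}\colon\mathcal P\to\bigoplus_{J\in\cR}\Gamma_J$ is bijective.
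\end{lemma}
\begin{proof}
Both spaces have dimension $r\ell$. Let $\alpha$ be in the kernel. Then $q_I^{\ell-1}\alpha(-p_I/q_I,T)$ is a polynomial in $T$ of degree at most $r(\ell-1)+r-1<r\ell$. It is divisible by the $\ell$ pairwise coprime polynomials $p_J$ of degree $r$, so it is zero. Hence $f_I$ divides $\alpha$ in $\QQ(T)[Z]$. As $p_I$ and $q_I$ are coprime, Gauss's lemma shows that $f_I$ divides $\alpha$ in $\QQ[Z,T]$. But $\deg_Tf_I=r$ and $\deg_T\alpha<r$, so $\alpha=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}
We pass from polynomials to integers by the Kronecker substitution $Z=z$, $T=z^D$. For $F\in\ZZ[Z,T]$ we write
\[
\langle F\rangle=F(z,z^D).
\]
If $\deg_ZF<D$ and the coefficients of $F$ are small compared with $z$, then they are the digits of $\langle F\rangle$ in base $z$.

The idea is easiest to see for $r=1$. There a receiver has a linear polynomial $p_J$ with one root $\tau_J$. Up to a constant factor, reducing $\langle F\rangle$ modulo $\langle p_J\rangle$ amounts to substituting $T=\tau_J$. The resulting number $F(z,\tau_J)$ is much smaller than the modulus, so the receiver sees it exactly and can read the polynomial $F(Z,\tau_J)$ from its digits. It then evaluates this polynomial at the $\ell$ points where the senders cross the line $T=\tau_J$. For general $r$, division by $p_J$ takes the place of the substitution.

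We will use the following fact. If $f,g\in\ZZ[Z]$ are coprime, then some $\ZZ[Z]$-linear combination of $f$ and $g$ is a nonzero integer. Hence $\gcd(f(z),g(z))$ is bounded independently of $z$.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
We use the families $\cS$ and $\cR$ from Section~\ref{sec:minors}, which are large enough by Lemma~\ref{lem:count}. Let $B$ be the matrix $(U+TV)^Z$ evaluated at $Z=z$ and $T=z^D$. Its entries are $O(z^{D+1})$. Writing $B_j$ for its columns, we put
\[
a=B_0\quad\text{if }t\ge2r,\qquad a=\sum_{j\in S\cup R}B_j\quad\text{if }t<2r.
\]
These columns are not changed by the column operation, so the entries of $a$ are $O(z^D)$.

\medskip\noindent\textbf{The moduli.}
By~\eqref{eq:minors} and Lemma~\ref{lem:generic}(1), we have for large $z$
\[
|\det B_I|=|\langle f_I\rangle|=\Theta(z^{Dr+1})\quad(I\in\cS),\qquad|\det B_J|=|\langle p_J\rangle|=\Theta(z^{Dr})\quad(J\in\cR).
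\]
Let $I=[j,K]$ be a sender or a receiver. Put $\sigma=0$ if $t\ge2r$, and $\sigma=j$ otherwise. Then $\sigma\notin I$, and $a-B_\sigma$ is a (possibly empty) sum of columns in $I$. The order $\mu_I$ divides the order $|\det B_I|$ of the group $\ZZ^r/B_I\ZZ^r$. This proves (a).

The set $I^*$ arises from $I$ by exchanging one index for $\sigma$. By Cramer's rule, one coordinate of $B_I^{-1}B_\sigma$ equals $\pm\det B_{I^*}/\det B_I$. Since $\mu_IB_I^{-1}B_\sigma$ is integral,
\[
\mu_I\ge|\det B_I|\,/\gcd(\det B_I,\det B_{I^*}).
\]
The two determinants are coprime as polynomials in $z$, because a common root would give a common root of $p_I$ and $p_{I^*}$. So the gcd is $O(1)$, and
\begin{equation}\label{eq:mu}
\mu_I=\Theta(z^{Dr+1})\quad(I\in\cS),\qquad\mu_J=\Theta(z^{Dr})\quad(J\in\cR).
\end{equation}

\medskip\noindent\textbf{The encoding.}
We read a string of $rw$ bits as a polynomial in $T$ of degree less than $r$ with coefficients in $\{0,\dots,2^w-1\}$. Recall that $2^w=\sqrt z$. In this way $\xi_{IJ}$ becomes an element of $\Gamma_J$, and different strings give different elements. Let $C_0$ be a common denominator of the entries of the matrices of the maps $\ev_I^{-1}$ from Lemma~\ref{lem:interpolation}, written in the monomial bases. For a table $\xi$ define
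\[
\alpha_I=C_0\,\ev_I^{-1}\big((\xi_{IJ})_{J\in\cR}\big),\qquad \Pi_I=\prod_{I'\in\cS\setminus\{I\}}f_{I'},\qquad F_\xi=\sum_{I\in\cS}\alpha_I\Pi_I,
\]
and let $\enc(\xi)=\langle F_\xi\rangle$. Clearly $\enc(0)=0$. The polynomial $F_\xi$ has integer coefficients of size $O(\sqrt z)$, and
\[
\deg_ZF_\xi\le2\ell-2,\qquad\deg_TF_\xi\le r\ell-1 .
\]
Hence $|\enc(\xi)|=O(z^{2\ell-3/2+D(r\ell-1)})$, which is at most $z^{Dr\ell}=L$ for large $z$. By~\eqref{eq:ev},
\begin{equation}\label{eq:message}
\ev_{IJ}(F_\xi)=C_0\,\ev_{IJ}(\Pi_I)\cdot\xi_{IJ},
\end{equation}
and the factor in front of $\xi_{IJ}$ is a unit of $\Gamma_J$ that depends neither on $\xi$ nor on $z$.

\medskip\noindent\textbf{The senders.}
The modulus $\mu_I$ divides $\langle f_I\rangle$, which divides $\langle\Pi_{I'}\rangle$ for every sender $I'\ne I$. So $\enc(\xi)\equiv\langle\alpha_I\Pi_I\rangle\pmod{\mu_I}$, and this depends only on row $I$ of $\xi$. By Lemma~\ref{lem:generic}(3), the greatest common divisor of any two sender moduli is $O(1)$. Their least common multiple is therefore at least a constant times their product. By~\eqref{eq:mu} it is $\Omega(z^{(Dr+1)\ell})=\Omega(z^\ell L)$, which exceeds $2L$ for large $z$. This proves (b).

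\medskip\noindent\textbf{The receivers.}
Fix $J\in\cR$, and let $C_1$ be the $r\ell$-th power of the leading coefficient of $p_J$. Division with remainder with respect to $T$ gives
\[
C_1F_\xi=p_JG_\xi+\bar F_\xi,\qquad G_\xi,\bar F_\xi\in\ZZ[Z,T],\qquad\deg_T\bar F_\xi<r .
\]
The polynomial $p_J$ is fixed and does not involve $Z$. So $\deg_Z\bar F_\xi\le2\ell-2$, and the coefficients of $\bar F_\xi$ are $O(\sqrt z)$. Since $\mu_J$ divides $\langle p_J\rangle$,
\begin{equation}\label{eq:decode}
C_1\big(\enc(\xi)+z^{2\ell}\enc(\xi')\big)\equiv\langle\bar F_\xi+Z^{2\ell}\bar F_{\xi'}\rangle\pmod{\mu_J}.
\end{equation}
As $D=4\ell$, the coefficients of $\bar F_\xi$ and $\bar F_{\xi'}$ appear on the right at pairwise different powers of $z$, with exponents at most $4\ell-2+D(r-1)=Dr-2$. The right-hand side is thus $O(z^{Dr-3/2})$. By~\eqref{eq:mu}, its absolute value is less than $\mu_J/2$ for large $z$.

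The decoder multiplies the given residue by $C_1$ and takes the representative of least absolute value. This is the integer on the right of~\eqref{eq:decode}. Its expansion in base $z$ with digits in $(-z/2,z/2]$ yields $\bar F_\xi$ and $\bar F_{\xi'}$. Finally, $\ev_{IJ}(\bar F_\xi)=C_1\ev_{IJ}(F_\xi)$, so~\eqref{eq:message} gives $\xi_{IJ}$ for every sender $I$. The same applies to $\xi'$. This proves (c).

The number $\mu_I$ is the least common denominator of the entries of $B_I^{-1}a$. All computations consist of $O(1)$ arithmetic and gcd operations on numbers with $O(w)$ bits.
\end{proof}

\section{Matching Upper Bounds}\label{sec:upper}
In this section we prove Theorem~\ref{thm:upper}. Let $H=r!\,\Delta^r$. This number bounds the absolute value of every minor of every matrix $(A^{(i)}\ B)$.

The first algorithm rests on the periodicity of IPs in the right-hand side, which goes back to Gomory~\cite{Gomory}. We use two classical results. Lenstra's algorithm~\cite{Lenstra} solves IPs with a fixed number of variables in polynomial time, with an absolute degree. The proximity theorem of Cook et al.~\cite{CGST} concerns an IP with $t$ variables whose integer constraint matrix has all minors bounded by $H$. If this IP has an optimum, then every optimal solution of its linear relaxation is within $\ell_\infty$-distance $tH$ of an optimal integer solution.

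\begin{proof}[Proof of Theorem~\ref{thm:upper}(i) and (ii)]
A \emph{candidate} for scenario $i$ consists of a basis $I$ and, for each $j\notin I$, an integer $y_j\in[l^{(i)}_j,u^{(i)}_j]$ within distance $tH$ of one of the two bounds. A scenario has $O(\Delta^{rt})$ candidates. Solving $A^{(i)}x+By=b^{(i)}$ for $y_I$ turns a candidate into an affine map $x\mapsto y(x)$. We call the candidate \emph{valid} at $x\in\ZZ^s$ if $y(x)$ is integral and satisfies the bounds.

At a vertex of the relaxation of a scenario, all variables outside some basis are at one of their bounds. By the proximity theorem, whenever scenario $i$ is feasible for $x$, one of its optimal solutions is given by a valid candidate.

Whether $y(x)$ is integral depends only on the coset of $x$ modulo the lattice
\[
\Lambda=\{x\in\ZZ^s\mid A^{(i)}x\in B_I\ZZ^r\text{ for all }i\text{ and all bases }I\}.
\]
This lattice contains $(\prod_I\det B_I)\,\ZZ^s$, so its index is at most $H^{sk}$. For identical blocks it is the kernel of a homomorphism from $\ZZ^s$ to $\bigoplus_I\ZZ^r/B_I\ZZ^r$, so its index is at most $H^k$. A basis of $\Lambda$ and representatives of its cosets are obtained from a Hermite normal form.

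Now consider all hyperplanes in $\RR^s$ on which a coordinate of a candidate meets one of its bounds, or on which two candidates of one scenario have the same objective value. There are $O(n\Delta^{2rt})$ of them. The relatively open faces of their arrangement can be listed in time $(n\Delta^{2rt})^{O(s)}\varphi^{O(1)}$.

On the intersection of a face with a coset of $\Lambda$, the valid candidates of each scenario and the order of their objective values do not change. With Lenstra's algorithm we find a point of this intersection within the bounds on $x$, if there is one. At this point we pick a best valid candidate for each scenario, and we discard the intersection if some scenario has none. The total objective is then an affine function of $x$, which we maximize with a second call of Lenstra's algorithm. Strict inequalities cause no difficulty, as they can be rewritten as weak ones after clearing denominators. We return the best solution found.

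The running time is the index of $\Lambda$ times $(n\Delta^{2rt})^{O(s)}\varphi^{O(1)}$. Since $n\le\varphi$ and $t\le k$, both claims follow.
\end{proof}

\subsubsection*{Bounding the Augmenting Step}
In the algorithm above, the exponent of $n$ grows with $s$. The augmentation framework avoids this. To bound its search radius we use the idea from~\cite{Klein} that every solution of a linear system dominates a fixed fraction of a basic solution, and we clear denominators with a common multiple of the determinants, as in~\cite{CEPVW}. With fixed recourse there are at most $k$ of these determinants.

A \emph{circuit} of a rational subspace is a nonzero integer vector of the subspace with inclusion-minimal support and coprime entries. Every vector of an $s$-dimensional rational subspace is a nonnegative combination of at most $s$ circuits that agree with it in sign on their supports.

\begin{lemma}\label{lem:graver}
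If IP~\eqref{IP} has fixed recourse and $g=(x,y^{(1)},\dots,y^{(n)})$ is a Graver element of $\mathcal A$, then $\norinf x\le k\,s!\,H^{k+s-1}$.
\end{lemma}
\begin{proof}
For $v\in\RR^s$, a scenario $i$ and a basis $I$, let $y^{i,I}(v)$ be the solution of $By=-A^{(i)}v$ that is supported on $I$. Let $\Phi(v)$ be the vector that lists $v$ and all $y^{i,I}(v)$. The map $\Phi$ is linear and injective.

Let $\Phi(v)$ be a circuit of the image of $\Phi$. The line through $v$ is defined by the vanishing of $s-1$ coordinates of $\Phi$. By Cramer's rule these are linear equations with integer coefficients bounded by $H$. So the line contains a nonzero integer vector of norm at most $(s-1)!\,H^{s-1}$. After multiplication by $\prod_I\det B_I$, this vector has an integral image under $\Phi$. Hence $\norinf v\le(s-1)!\,H^{k+s-1}$.

For each $i$, consider the polyhedron of all solutions of $By=-A^{(i)}x$ that agree in sign with $y^{(i)}$ on their support. It is pointed, and its vertices are among the vectors $y^{i,I}(x)$. So $y^{(i)}$ is a convex combination of at most $k$ such vertices plus a recession vector, and all terms are sign-compatible. Let $I(i)$ be a basis whose vertex has weight at least $1/k$.

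Write $\Phi(x)=\sum_e\lambda_e\Phi(v_e)$ with at most $s$ sign-compatible circuits. Suppose that $\lambda_e>k$ for some $e$. Then
\[
g'=\big(v_e,\ y^{1,I(1)}(v_e),\dots,y^{n,I(n)}(v_e)\big)
\]
is a nonzero cycle. Each of its nonzero entries has the same sign as the corresponding entry of $g$ and a smaller absolute value. So $g=g'+(g-g')$ is a sign-compatible decomposition, which is impossible. Hence $\lambda_e\le k$ for all $e$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(iii)]
The augmentation framework~\cite{EHK,EHKKLO} optimizes an IP with finite bounds, starting from a feasible solution, by solving $\varphi^{O(1)}$ problems of the following kind. Given an objective and bounds $\bar l\le0\le\bar u$, find a cycle within the bounds that is at least as good as every Graver element within the bounds. By Lemma~\ref{lem:graver}, it suffices to try $O(\Delta^{rs(k+s-1)})$ first-stage vectors. For each of them we optimize the $n$ scenarios separately with Lenstra's algorithm.

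A feasible solution can be found without changing the matrix. Compute an integer solution of the equations and widen the bounds until they contain it. Then treat the variables one at a time. If a variable violates an original bound, optimize it in the direction of that bound. If the optimum still violates the bound, the IP is infeasible. Otherwise restore the original bounds of the variable and continue. This takes at most $s+nt$ optimizations.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGW}
M.~Ben-Or, S.~Goldwasser, and A.~Wigderson.
Completeness theorems for non-cryptographic fault-tolerant distributed computation.
In \emph{Proc. STOC}, 1988.

\bibitem{CCZ}
L.~Chen, H.~Chen, and G.~Zhang.
Block-structured integer programming: Can we parameterize without the largest coefficient?
arXiv:2011.02826, 2020.

\bibitem{CGST}
W.~Cook, A.~M.~H. Gerards, A.~Schrijver, and \'E.~Tardos.
Sensitivity theorems in integer linear programming.
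\emph{Mathematical Programming}, 34:251--264, 1986.

\bibitem{CEPVW}
J.~Cslovjecsek, F.~Eisenbrand, M.~Pilipczuk, M.~Venzin, and R.~Weismantel.
Efficient sequential and parallel algorithms for multistage stochastic integer programming using proximity.
In \emph{Proc. ESA}, 2021. arXiv:2012.11742.

\bibitem{CKLPP}
J.~Cslovjecsek, M.~Kouteck\'y, A.~Lassota, M.~Pilipczuk, and A.~Polak.
Parameterized algorithms for block-structured integer programs with large entries.
In \emph{Proc. SODA}, 2024. arXiv:2311.01890.

\bibitem{EHK}
F.~Eisenbrand, C.~Hunkenschr\"oder, and K.-M. Klein.
Faster algorithms for integer programs with block structure.
In \emph{Proc. ICALP}, 2018.

\bibitem{EHKKLO}
F.~Eisenbrand, C.~Hunkenschr\"oder, K.-M. Klein, M.~Kouteck\'y, A.~Levin, and S.~Onn.
An algorithmic theory of integer programming.
arXiv:1904.01361, 2019.

\bibitem{ER}
F.~Eisenbrand and T.~Rothvoss.
A parameterized linear formulation of the integer hull.
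In \emph{Proc. SODA}, 2026. arXiv:2501.02347.

\bibitem{Gomory}
R.~E. Gomory.
On the relation between integer and noninteger solutions to linear programs.
\emph{Proceedings of the National Academy of Sciences}, 53:260--265, 1965.

\bibitem{HS}
R.~Hemmecke and R.~Schultz.
Decomposition of test sets in stochastic integer programming.
\emph{Mathematical Programming}, 94:323--341, 2003.

\bibitem{HKKLL}
C.~Hunkenschr\"oder, K.-M. Klein, M.~Kouteck\'y, A.~Lassota, and A.~Levin.
Tight lower bounds for block-structured integer programs.
In \emph{Proc. IPCO}, 2024. arXiv:2402.17290.

\bibitem{IPZ}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{Journal of Computer and System Sciences}, 63:512--530, 2001.

\bibitem{JKL}
K.~Jansen, K.-M. Klein, and A.~Lassota.
The double exponential runtime is tight for 2-stage stochastic ILPs.
\emph{Mathematical Programming}, 197:1145--1172, 2023.

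\bibitem{Klein}
K.-M. Klein.
About the complexity of two-stage stochastic IPs.
\emph{Mathematical Programming}, 192:319--337, 2022. arXiv:1901.01135.

\bibitem{Lenstra}
H.~W. Lenstra, Jr.
Integer programming with a fixed number of variables.
\emph{Mathematics of Operations Research}, 8:538--548, 1983.

\bibitem{Ligthart}
K.~Ligthart.
Value functions of separable convex integer programs are periodically convex.
arXiv:2606.30330, 2026.

\bibitem{PW}
M.~P\u{a}tra\c{s}cu and R.~Williams.
On the possibility of faster SAT algorithms.
In \emph{Proc. SODA}, 2010.

\bibitem{SM}
L.~J. Stockmeyer and A.~R. Meyer.
Word problems requiring exponential time.
In \emph{Proc. STOC}, 1973.

\end{thebibliography}

\end{document}
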